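# On the necessity of a cost of rapid variation of control in a gas absorption problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Darboux-Goursat equation of a gas filter controlled by the flow speed $v(t)\in[a,b]$, $0\le a<b$. The cost is a continuous concave functional of the state plus $\int g(v)\,dt$, with $g\in C^2$. We prove that a measurable optimal control exists for every such functional if and only if $a=0$ and $(vg(v))'$ is convex. In every other case we construct a linear functional with no optimal control, and find the exact order of the loss which a cost of rapid variation causes in this example. For concave functionals of the final state and polynomial $g$ we give a sharp bound on the number of switchings.

## Introduction

Let $P=[0,l]\times[0,T]$. We are given the control system
$$v(t)z_{xt}+v(t)z_x+z_t=0,\qquad v(t)\in[a,b],\tag{0.1}$$
$$z(0,t)=0,\qquad z(x,0)=\varphi(x)=1-e^{-x/v_0},\tag{0.2}$$
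and the cost functional
$$J(v)=\Phi(z)+\int_0^T g(v(t))\,dt.\tag{0.3}$$
Here $0\le a<b$ and $v_0>0$ are fixed, $g\in C^2[a,b]$, and $\Phi:C(P)\to\mathbb R$ is continuous and concave. We put
$$G(v)=vg(v).$$

System (0.1)–(0.2) describes the absorption of a gas driven through a filter at speed $v$ (see Section 5). Its velocity sets are not convex, so one expects minimizing sequences to oscillate. In [6], Idczak, Kibalczyc and Walczak obtain an optimal speed, for $a>0$, by adding to an integral cost the term
$$\alpha N(v)+\beta S(v),\qquad \alpha,\beta>0.\tag{0.4}$$
Here $N(v)$ counts the discontinuities of $v$, and $S(v)$ is its largest Lipschitz constant on an interval of continuity. Further sufficient conditions for existence are given in [1] for gas filtration, and in [7] for linear Darboux-Goursat systems with a convex control set. Rates of convergence for total variation penalties in ordinary control systems are studied in [2].

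For costs linear or concave in the state, convexity in the control can often be dispensed with by Lyapunov's theorem (cf. [3, 12]). That method needs the state and the control to enter additively. In (0.1) they are multiplied.

In this paper we determine the triples $(a,b,g)$ for which the term (0.4) can be dropped, whatever $\Phi$ may be, without losing existence. They are those with $a=0$ and $G'$ convex. Sufficiency is proved in Section 2, together with a result for $a>0$ when the lowest speed is expensive enough. Necessity follows from the example of Section 3, where we also prove a sharp lower bound in terms of $N$ and $S$. Section 4 treats functionals of the final state, and Section 5 returns to the problem of [6]. We know of no earlier necessary and sufficient condition for this system.

The main observation is that the second variation of the relaxed problem is a Loewner matrix, that is, a matrix of divided differences (cf. [9]). Some ingredients are borrowed. The compound Poisson description of sorption goes back to [4]. The effect of an oscillating coefficient on resolvents was studied in [13]. Necessary conditions are used in [8] to show that relaxed minimizers are ordinary, and second variations are used in [10] to prove bang-bang properties in bilinear problems.

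## 1. On relaxed trajectories and variations of the cost

The finite Borel measures on $[0,l]$ form a commutative Banach algebra under the variation norm and convolution restricted to $[0,l]$. Its unit is denoted by $1$. A measure $B$ acts by convolution on continuous functions $f$ with $f(0)=0$, and we write $Bf$ for the result.

Let $R_v$ be the measure with density $v^{-1}e^{-x/v}$, and put $R_0=1$. Then $R_v$ is holomorphic in $\operatorname{Re}v>0$, we have $\|R_v\|\le1$ for $v\ge0$, and $\|R_v\|\to0$ as $v\to+\infty$. Also $R_vf\to f$ uniformly as $v\downarrow0$. Direct integration gives
$$vR_v-wR_w=(v-w)R_vR_w.\tag{1.1}$$
By induction, for positive $w_1,\dots,w_n$,
$$R_{w_1}\cdots R_{w_n}=(v^{n-1}R_v)[w_1,\dots,w_n].\tag{1.2}$$
Brackets denote divided differences in $v$, with repeated nodes allowed.

Equation (0.1) reads $(1+v\partial_x)(z_t+z)=z$. Under (0.2) it is therefore equivalent to
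$$z_t=(R_{v(t)}-1)z.\tag{1.3}$$

A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $[a,b]$. Ordinary controls correspond to $\nu_t=\delta_{v(t)}$. Writing $R(\mu)=\int R_v\,d\mu(v)$, we put
$$z_\nu(\cdot,t)=e^{-t}\exp\Big(\int_0^tR(\nu_\tau)\,d\tau\Big)\varphi,\qquad J(\nu)=\Phi(z_\nu)+\int_0^T\!\!\int g\,d\nu_t\,dt.$$
We have $0\le z_\nu\le1$, and $z_\nu$ is $1$-Lipschitz in $t$.

Relaxed controls form a compact set under weak convergence of $d\nu_t\,dt$, and piecewise constant ordinary controls are dense in it (cf. [14, Chapter IV]). The function $R_{w_1}\cdots R_{w_n}\varphi$ depends continuously on $(w_1,\dots,w_n)\in[0,b]^n$. Expanding the exponential, we see that $\nu\mapsto z_\nu\in C(P)$ is continuous. Hence the relaxed problem has a minimum $J_*$, and $J_*$ is also the infimum over ordinary controls.

Suppose now that $\Phi(z)=\int_Pz\,dW$ for a finite signed measure $W$. For a fixed $\nu$, define
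$$L_t(B)=\int_{[0,l]\times(t,T]}\big(Bz_\nu(\cdot,\tau)\big)(x)\,dW(x,\tau),$$
$$\sigma_t(v)=L_t(R_v),\qquad H_t=\sigma_t+g,\qquad\lambda_t=\min_{[a,b]}H_t.$$
The function $\sigma_t$ is holomorphic in $\operatorname{Re}v>0$. It is bounded and continuous on $[0,\infty)$ and tends to $0$ at $+\infty$. The functional $L_t$ is norm continuous in $t$ outside a countable set.

**LEMMA 1.** *Let $\nu+\mu$ be a relaxed control and let $D_t=\int_0^tR(\mu_\tau)\,d\tau$. Then*
$$J(\nu+\mu)-J(\nu)=\int_0^T\Big(\int g\,d\mu_t+L_t\big(R(\mu_t)e^{D_t}\big)\Big)dt.\tag{1.4}$$
*Up to $O(\sup_t\|R(\mu_t)\|^3)$, this equals*
$$\int_0^T\!\!\int H_t\,d\mu_t\,dt+\frac12\int_0^T\!\!\int_0^TL_{\max(s,t)}\big(R(\mu_s)R(\mu_t)\big)\,ds\,dt.\tag{1.5}$$
*If $\nu$ is optimal, then $H_t=\lambda_t$ on $\operatorname{supp}\nu_t$ for a.e. $t$.*

**PROOF.** We have $z_{\nu+\mu}(\cdot,\tau)=e^{D_\tau}z_\nu(\cdot,\tau)$ and $e^{D_\tau}-1=\int_0^\tau R(\mu_t)e^{D_t}dt$. Fubini's theorem gives (1.4), and expansion gives (1.5). If $\nu$ is optimal, replacing $\mu$ by $\varepsilon\mu$ shows that the first term of (1.5) is nonnegative for every admissible $\mu$. This is the last assertion. ∎

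By (1.1), the kernel of the second variation is the Loewner kernel
$$L_t(R_{w}R_{w'})=(v\sigma_t)[w,w'].\tag{1.6}$$
This includes $w=w'=0$, since $(v\sigma_t)'(0)=\sigma_t(0)=L_t(1)$. For given $v_1<v_2$, put
$$A=R_{v_2}-R_{v_1},\qquad Q(f)=f'(v_1)+f'(v_2)-2f[v_1,v_2].$$
Then
$$L_t(A^2)=Q(v\sigma_t).\tag{1.7}$$
Note that $Q(G)/2$ is the mean over $[v_1,v_2]$ of the chord of $G'$ minus $G'$. If $G'$ is convex, then $Q(G)\ge0$, with equality only when $G'$ is affine on $[v_1,v_2]$. If $G'$ is not convex, then $Q(G)<0$ for some $a<v_1<v_2<b$.

## 2. On the existence of optimal controls without a cost of switching

We shall prove

**THEOREM 1.** *Let $G'$ be convex on $[a,b]$. Suppose that either $a=0$, or $\Phi$ is Lipschitz with a constant $\Lambda<g(a)-\min g$. Then problem (0.1)–(0.3) has a measurable optimal control.*

**PROOF.** Let $W$ be a supergradient of $\Phi$ at an optimal relaxed trajectory. By concavity, every minimizer of the problem with $\int z\,dW$ in place of $\Phi$ solves the original problem. So we may assume $\Phi(z)=\int z\,dW$.

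If $a>0$, the oscillation of $\sigma_t$ is at most $\|W\|\le\Lambda$, and $a$ does not minimize $H_t$. Thus, in both cases,
$$\text{every minimum point of }H_t\text{ is }0\text{ or lies in }(a,b].\tag{2.1}$$

Among the optimal relaxed controls choose $\nu$ with the least value of $\iint v\,d\nu_t\,dt$. Let $E$ be the set of $t$ for which $\nu_t$ is not a Dirac measure. Suppose $|E|>0$. We shall remove null sets from $E$ without changing the notation.

*Step 1: $\sigma_t\not\equiv0$ on $E$.* Let $Z=\{t:\sigma_t\equiv0\}$. By (1.2), for $t\in Z$ the functional $L_t$ annihilates all products of the measures $R_v$. By (1.4), a change of $\nu$ on $Z$ changes $J$ only through the integral of $g$. Our choice of $\nu$ then forces $\nu_t$, for a.e. $t\in Z$, to be the Dirac measure at the smallest minimum point of $g$. Hence $|E\cap Z|=0$.

Since $\sigma_t$ is bounded on $(0,\infty)$ and vanishes at infinity, it follows that
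$$v\sigma_t(v)\text{ is not a polynomial},\qquad t\in E.\tag{2.2}$$

*Step 2: the second variation.* For a.e. $t\in E$ and all $v_1<v_2$ in $\operatorname{supp}\nu_t$, the point $(t,v_1,v_2)$ lies in the support of $d\tau\,d\nu_\tau(w_1)\,d\nu_\tau(w_2)$. Take neighbourhoods $U_j$ shrinking to this point, of measures $m_j>0$, and put
$$\mu^j_\tau=\frac1{m_j}\iint \mathbf 1_{U_j}(\tau,w_1,w_2)(\delta_{w_2}-\delta_{w_1})\,d\nu_\tau(w_1)\,d\nu_\tau(w_2).$$
Then $\nu+y\mu^j$ is a relaxed control for small $y$ of either sign. The second derivative of its cost at $y=0$ is nonnegative, and by (1.5) it tends to $L_t(A^2)$ as $j\to\infty$.

Write $v\sigma_t=v(H_t-\lambda_t)+\lambda_tv-G$. The function $v(H_t-\lambda_t)$ vanishes at $v_1$ and $v_2$. By (2.1), its derivative vanishes at $v_1$. Thus (1.7) gives
$$0\le L_t(A^2)=v_2H_t'(v_2)-Q(G).$$
But $H_t'(v_2)\le0$ and $Q(G)\ge0$. Consequently:

- $L_t(A^2)=0$;
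- $H_t'=0$ at every positive point of $\operatorname{supp}\nu_t$;
- $G$ is a polynomial of degree at most two on $[v_1,v_2]$.

For strictly convex $G'$ this is already a contradiction. The general case, which includes $g=0$, requires variations of higher order.

*Step 3: reduction to two fixed speeds.* Fix $t\in E$ and $t'<t$ such that $E_1=E\cap[0,t']$ has positive measure. Keep $v_1,v_2,\mu^j$ from Step 2.

Let $\Omega\subset E_1\times[a',b]$ be a Borel set, where $a'>a$. For small $\eta\ge0$, obtain $\nu^\eta$ from $\nu$ by moving the mass at each $(s,w)\in\Omega$ to $(s,w-\eta)$. For large $j$ this variation and $\mu^j$ act at different times. The function
$$f(y,\eta)=J(\nu^\eta+y\mu^j)$$
is then of class $C^2$ and has a minimum at $(0,0)$. Its gradient there is zero by Step 2. Hence $f_{y\eta}^2\le f_{yy}f_{\eta\eta}$ at the origin.

As $j\to\infty$, $f_{yy}\to L_t(A^2)=0$, while $f_{\eta\eta}$ does not change. So $f_{y\eta}\to0$. By (1.5), this means that
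$$\int_\Omega\chi'(w)\,d\nu_s(w)\,ds=0,\qquad \chi(w)=L_t(AR_w)=(v_2-v_1)\,(v\sigma_t)[v_1,v_2,w].$$

The function $\chi$ is analytic on $(0,\infty)$ and vanishes at infinity. By (2.2) it is not identically zero. Hence $\chi'$ has at most countably many zeros. As $\Omega$ and $a'$ are arbitrary, the measures $\nu_s$, for a.e. $s\in E_1$, are concentrated on one countable set.

There are therefore points, again denoted by $v_1<v_2$, a number $m>0$ and a set $E_2\subset E$ of positive measure such that
$$\nu_t(\{v_1\})\ge2m,\qquad\nu_t(\{v_2\})\ge2m,\qquad t\in E_2.$$

*Step 4: a variation which lowers the cost.* Let $q=q_0+q_1v+q_2v^2$ coincide with $G$ on $[v_1,v_2]$. For $t\in E_2$, put
$$h_t(\zeta)=\zeta\sigma_t(\zeta)+q(\zeta)-\lambda_t\zeta.$$
This function is holomorphic in $\operatorname{Re}\zeta>0$ and, by (2.2), not identically zero. It is nonnegative on $[v_1,v_2]$ and vanishes at the endpoints.

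If $v_1>0$, then $v_1>a$, and the convexity of $G'$ gives $q\ge G$ on $[a,v_1]$. So $h_t\ge0$ on both sides of $v_1$, and its zero at $v_1$ has even order.

Let $k$ be the least order of the zeros of $h_t$ at those of $v_1,v_2$ which are positive. Let $v_*$ be a point at which it is attained. Shrinking $E_2$, we may assume that $k$ and $v_*$ do not depend on $t$. Let $\Gamma$ consist of small circles around the positive $v_i$, and write $\oint$ for $(2\pi i)^{-1}\int_\Gamma d\zeta$.

Suppose that each of $w_1,\dots,w_n\in[v_1,v_2]$ lies inside $\Gamma$ or is zero. Then
$$L_t(R_{w_1}\cdots R_{w_n})=\oint\frac{h_t(\zeta)}{\zeta^2}\prod_{j=1}^n\frac{\zeta}{\zeta-w_j}+r_n,\tag{2.3}$$
where
$$r_1=\lambda_t-g(w_1),\qquad r_n=\lambda_t-q_1-q_2(w_1+\dots+w_n)\quad(n\ge2).$$
For positive nodes this follows from (1.2) and Cauchy's formula. If $v_1=0$, then $g=q_1+q_2v$ on $[0,v_2]$, so zero nodes may be deleted on both sides. When all nodes are zero, (2.3) says $\sigma_t(0)=\lambda_t-g(0)$, which is true.

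Now put $\mu_t=\mathbf 1_{E_2}(t)\kappa$, where
$$\kappa=y(\delta_{v_2}-\delta_{v_1})+m(\delta_{v_*+\varepsilon y^2}-\delta_{v_*}).$$
We take $\varepsilon\ge0$ if $v_*=v_1$, and $\varepsilon\le0$ if $v_*=v_2$. For fixed $\varepsilon$, this variation is admissible for small $y$ of either sign.

Insert (2.3) into (1.4). Since $\kappa$ has total mass zero, the terms $r_n$ with $n\ge2$ integrate to zero, and $r_1$ cancels the integral of $g$. With $\theta=\theta(t)=|E_2\cap[0,t]|$, we obtain
$$J(\nu+\mu)-J(\nu)=\int_{E_2}\oint\zeta^{-2}h_t\,\rho\, e^{\theta\rho}\,dt,$$
where
$$\rho=y\rho_1+m\zeta\sum_{j\ge1}\frac{(\varepsilon y^2)^j}{(\zeta-v_*)^{j+1}},\qquad\rho_1=\frac\zeta{\zeta-v_2}-\frac\zeta{\zeta-v_1}.$$

The coefficient of $y^j$ in $\rho e^{\theta\rho}$ has poles of order at most $j$. Therefore
$$J(\nu+\mu)-J(\nu)=p(\varepsilon)y^{k+1}+O(y^{k+2}),$$
where $p$ is a polynomial with
$$p(0)=\int_{E_2}\frac{\theta^k}{k!}\oint\frac{h_t\rho_1^{k+1}}{\zeta^2}\,dt,\qquad p'(0)=m\int_{E_2}\frac{k\theta^{k-1}}{(k-1)!}\oint\frac{h_t\rho_1^{k-1}}{\zeta(\zeta-v_*)^2}\,dt.$$

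If $k$ is odd, then $v_*=v_2$, and only $v_2$ contributes to $p(0)$. The residue there is $v_2^{k-1}h_t^{(k)}(v_2)/k!$. It is negative because $h_t\ge0$ to the left of $v_2$. So $\varepsilon=0$ and a small $y\ne0$ lower the cost.

If $k$ is even, then $h_t^{(k)}(v_*)>0$. The contour integral in $p'(0)$ equals $\pm v_*^{k-2}h_t^{(k)}(v_*)/k!$, with a sign independent of $t$. Hence $p'(0)\ne0$, and $p(\varepsilon)\neq0$ for some admissible $\varepsilon$. As $k+1$ is odd, a small $y$ of suitable sign lowers the cost.

Both cases contradict optimality. Thus $|E|=0$, and $\nu$ is an ordinary control. ∎

## 3. An example with a lower bound for the variation of controls

Let $\Psi$ be the space of smooth functions on $[0,\infty)$ with support in $[0,l)$. For $\psi\in\Psi$, put
$$\langle\psi,B\rangle=\int\psi\,dB,\qquad\hat\psi(v)=\langle\psi,R_v\rangle=\int_0^\infty\psi(v\xi)e^{-\xi}d\xi.$$
Integration by parts gives
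$$\langle\psi,B\rangle=\int_0^l(v_0\psi''-\psi')\,B\varphi\,dx.\tag{3.1}$$

**LEMMA 2.** *The functions $\hat\psi$, $\psi\in\Psi$, are dense in $C^2[0,b]$. The approximation can be made to preserve values and first derivatives at finitely many given points.*

**PROOF.** Let $V$ be their closure, and let $f_x(v)=v^{-1}e^{-x/v}$. The map $x\mapsto f_x$ is holomorphic from $\operatorname{Re}x>0$ into $C^2[0,b]$. Concentrating $\psi$ at a point gives $f_x\in V$ for $0<x<l$. The Hahn-Banach theorem and analytic continuation extend this to all $x>0$. Thus $V$ contains $f_1(v)p(e^{-1/v})$ for every polynomial $p$.

If $f\in C^2[0,b]$ vanishes near $0$, then $f/f_1$ is a $C^2$ function of $e^{-1/v}$. Polynomial approximation gives $f\in V$. Hence $V$ contains every $f$ with $f(0)=f'(0)=f''(0)=0$. The numbers $\hat\psi^{(j)}(0)=j!\,\psi^{(j)}(0)$ can be prescribed freely, so $V=C^2[0,b]$.

Finally, a dense subspace realizes all values of finitely many independent continuous functionals. Small interpolation errors can therefore be removed by small corrections. ∎

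**THEOREM 2.** *Suppose that $a>0$, or that $G'$ is not convex on $[a,b]$. Then there are a continuous linear functional $\Phi$ and constants $c,C>0$ such that:*

1. *problem (0.1)–(0.3) has no measurable optimal control;*
2. *every piecewise Lipschitz control satisfies*
$$J(v)-J_*\ge c\,\big(1+N(v)+S(v)^{1/3}\big)^{-2};\tag{3.2}$$
3. *for every $n\ge1$, the inequality $J(v)-J_*\le Cn^{-2}$ holds for some control with $N\le2n$, $S=0$, and for some control with $N=0$, $S\le Cn^3$.*

**PROOF.** *The functional.* If $G'$ is not convex, choose $a<v_1<v_2<b$ with $Q(G)<0$, and put $K=(v-v_1)^2(v-v_2)^2$.

Otherwise $a>0$. Take $v_1=a$, $v_2=(a+b)/2$ and $K=C_0(v-a)(v-v_2)^2$, so that $Q(vK)=C_0a(v_2-a)^2$. With $C_0$ large we have, in both cases,
$$Q(vK)>Q(G).\tag{3.3}$$

By Lemma 2, choose $\psi_0$ such that $K_0=\hat\psi_0+g$ is close to $K$ in $C^2[a,b]$ and has the same values and first derivatives at $v_1,v_2$. Choose $\psi_1,\psi_2$ for which
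$$\big(\hat\psi_i(v_1),\hat\psi_i'(v_1),\hat\psi_i(v_2),\hat\psi_i'(v_2)\big)$$
equals $(0,0,0,1)$ and $(0,0,1,0)$, respectively.

Since $K_0''(v_2)>0$, the implicit function theorem gives $C^1$ functions $r(s)$ and $\omega(s)$ such that
$$K_s=K_0+s\hat\psi_1+r(s)\hat\psi_2$$
has a double zero at $\omega(s)$. They satisfy $\omega(0)=v_2$ and $r(0)=r'(0)=0$. If $K_0$ is close enough to $K$, then for small $s$
$$K_s(v_1)=0,\qquad K_s(v)\ge c\operatorname{dist}\big(v,\{v_1,\omega(s)\}\big)^2\quad\text{on }[a,b].\tag{3.4}$$
As in (1.7), and by (3.3),
$$\langle\psi_0,A^2\rangle=Q(vK)-Q(G)>0,\qquad\langle\psi_1,A^2\rangle=v_2>0.\tag{3.5}$$

Let $T_0<T$ be small. The constants below do not depend on it until it is fixed. Put $u(t)=\omega(T_0-t)$ and $\psi^t=\psi_1+r'(T_0-t)\psi_2$. Let $\bar v$ minimize $g$, and define
$$\nu^*_t=\tfrac12(\delta_{v_1}+\delta_{u(t)})\quad(t\le T_0),\qquad\nu_t^*=\delta_{\bar v}\quad(t>T_0).$$

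The measure $\pi_t=\exp\int_0^t(R(\nu^*_\tau)-1)\,d\tau$ is invertible. For any relaxed control $\nu$,
$$\pi_t^{-1}z_\nu(\cdot,t)=e^{D_t}\varphi,\qquad D_t=\int_0^tR(\nu_\tau-\nu_\tau^*)\,d\tau.$$
By (3.1), there is thus a continuous linear $\Phi$ on $C(P)$ with
$$\Phi(z_\nu)=\langle\psi_0,e^{D_{T_0}}\rangle+\int_0^{T_0}\langle\psi^t,e^{D_t}\rangle\,dt.\tag{3.6}$$
Put $F_t=e^{D_t}-1-D_t$. Collecting the linear terms, we find for every ordinary control $v$
$$\begin{aligned}J(v)-J(\nu^*)={}&\int_0^{T_0}K_{T_0-t}(v(t))\,dt+\langle\psi_0,F_{T_0}\rangle\\&+\int_0^{T_0}\langle\psi^t,F_t\rangle\,dt+\int_{T_0}^T\big(g(v)-g(\bar v)\big)\,dt.\end{aligned}\tag{3.7}$$

*The basic estimate.* Let $v_m=(v_1+v_2)/2$. On $[0,T_0]$ define $y$ and $d$ by $y(0)=0$ and
$$(y',d)=\begin{cases}(\tfrac12,\ |v-u|)&\text{if }v>v_m,\\(-\tfrac12,\ |v-v_1|)&\text{if }v\le v_m.\end{cases}$$
Put $X^2=\int_0^{T_0}(y^2+d^2)\,dt$. Since $v_1$ and $u$ are bounded away from zero,
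$$R_{v(t)}-R(\nu_t^*)=y'(t)(R_{u(t)}-R_{v_1})+O(d(t))$$
in norm. Integrating by parts, we get
$$\|D_t-y(t)A\|\le C\big(T_0|y(t)|+T_0^{1/2}X\big).$$
Together with $\|D_t\|\le2T_0$, this gives
$$\|F_t-\tfrac12y(t)^2A^2\|\le CT_0^{1/2}\big(y(t)^2+X^2\big).\tag{3.8}$$
Insert (3.4), (3.5) and (3.8) into (3.7), and recall that $r'(0)=0$. For $T_0$ small enough, which we now fix,
$$J(v)-J(\nu^*)\ge c\big(X^2+y(T_0)^2\big).\tag{3.9}$$
Hence $J_*=J(\nu^*)$. Since $|y'|=1/2$ a.e., we always have $X>0$. This proves assertion 1.

*The lower bound.* Let $n=\lceil1+2N(v)+S(v)^{1/3}\rceil$, and divide $[0,T_0]$ into $n$ equal intervals. At least $n/2$ of them have no discontinuity in the interior.

On such an interval $I$, either $y'$ is constant or $v$ takes the value $v_m$. In the first case $\int_Iy^2\ge|I|^3/48$. In the second case, since $S(v)\le n^3$, we have $d\ge c$ on a subinterval of length at least $cn^{-3}$. Thus $X^2\ge cn^{-2}$, and (3.9) gives (3.2).

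*The upper bound.* Divide $[0,T_0]$ into $2n$ equal intervals. Let $v$ be alternately $v_1$ and the value of $u$ at the left endpoint, and let $v=\bar v$ after $T_0$. Then $N\le2n$, $S=0$ and $|y|,d\le C/n$. Moreover, $K_{T_0-t}(v(t))\le Cn^{-2}$. By (3.7) and (3.8), $J(v)-J_*\le Cn^{-2}$.

Now replace each jump by a linear transition of duration $cn^{-3}$. The new control has $N=0$ and $S\le Cn^3$. It differs from the old one on a set of measure $O(n^{-2})$, so by (1.4) its cost differs by $O(n^{-2})$. ∎

**REMARK 1.** The example has an integral cost of the kind used in [6]. The second term of (3.6) is an integral of $z$ against a continuous weight on $[0,l]\times[0,T_0]$. By (1.3), the first term is a constant plus $\int_0^{T_0}\!\int_0^l k(x,v(t))z\,dx\,dt$ with a continuous function $k$.

## 4. The number of switchings for functionals of the final state

Suppose that $\Phi$ depends only on $z(\cdot,T)$. Since
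$$z_\nu(\cdot,T)=e^{-T}e^{R(M)}\varphi,\qquad M=\int_0^T\nu_t\,dt,$$
the cost depends only on $M$. This can be any positive measure of mass $T$ on $[a,b]$. A measure with $k$ support points is realized by a piecewise constant control with $k-1$ switchings.

The next bound does not depend on $\Phi$, $l$ or $T$. In this respect it resembles Hoeffding's theorem on extremal sums of Bernoulli variables [5].

**THEOREM 3.** *Let $n\ge1$. Put $k=n$ if $a=0$, and $k=n+1$ if $a>0$.*

1. *Let $g$ be a polynomial of degree at most $2n$ whose coefficient $g_{2n}$ of $v^{2n}$ is nonnegative. For every continuous concave functional $\Phi$ of $z(\cdot,T)$, some piecewise constant control with at most $k-1$ switchings is optimal among all measurable controls.*
2. *For any $l,T,v_0,a,b$, there are such a polynomial and a continuous linear functional of $z(\cdot,T)$ for which every optimal control has at least $k-1$ discontinuities.*

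**PROOF.** 1. Assume first that $g_{2n}>0$. We show that every optimal $M$ has at most $k$ support points. The measure $M$ remains optimal when $\Phi$ is replaced by a supergradient at the corresponding final state. So assume $\Phi$ linear. Then $L_t=L$ and $H_t=H$ do not depend on $t<T$.

If the support has more than $k$ points, it contains distinct $w_0,\dots,w_n$, each of which is zero or greater than $a$. The numbers $c_i=\prod_{j\ne i}(w_i-w_j)^{-1}$ satisfy
$$\sum_ic_iw_i^p=0\quad(0\le p<n),\qquad\sum_ic_iw_i^n=1.\tag{4.1}$$
Vary $M$ in the direction $\sum_ic_i\,M|_{U_i}/M(U_i)$, and let the neighbourhoods $U_i$ shrink to $w_i$. By (1.5) and (1.6),
$$0\le\sum_{i,j}c_ic_jL(R_{w_i}R_{w_j})=\sum_{w_i>0}c_i^2w_iH'(w_i)-\sum_{i,j}c_ic_jG[w_i,w_j].$$
The first sum on the right is nonpositive. Since $(v^{p+1})[w,w']=\sum_{i+j=p}w^iw'^j$, the second equals $g_{2n}$ by (4.1). This is a contradiction.

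If $g_{2n}=0$, add $\varepsilon v^{2n}$ to $g$ and let $\varepsilon\downarrow0$. Measures with at most $k$ support points form a weakly closed set, so assertion 1 follows.

2. Choose $a<v_1<\dots<v_n<b$ and put
$$K(v)=\Big(1-\frac av\Big)\prod_{i=1}^n(v-v_i)^2=g_0(v)-\frac{c_0}v.$$
Here $g_0$ is monic of degree $2n$. If $a=0$, the first factor is read as $1$ and $c_0=0$. On $[a,b]$ we have $K\ge0$, and the zero set $Y$ consists of $k$ positive points. Let $\Delta$ be the simplex of positive measures of mass $T$ on $Y$.

We claim that, for some $\psi\in\Psi$ and some polynomial $p$ of degree less than $k$, every minimizer over $\Delta$ of
$$F(M)=\langle\psi,e^{R(M)}\rangle+\int p\,dM$$
has support $Y$.

Compute $e^{R(M)}-1$ on the whole half-line, and denote its density by $f_M(x)$. Let $w=\min Y$. The density of a $j$-fold convolution of measures $R_v$, $v\in Y$, is entire and is bounded by $w^{-j}|x|^{j-1}e^{|x|/w}/(j-1)!$. For $x>0$ it is also bounded by $1/w$. Hence $x\mapsto f_{(\cdot)}(x)$ is entire with values in $C(\Delta)$, and bounded for $x>0$.

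As in Lemma 2, the closure in $C(\Delta)$ of the functions $\langle\psi,e^{R(M)}\rangle$ contains $f_M(x)$ for every $x>0$. It therefore contains
$$\sum_{s=1}^k\int_0^\infty e^{-sx}f_M(x)\,dx=\sum_{s=1}^k\Big(\exp\int\frac{dM(v)}{1+sv}-1\Big).$$
This function is strictly convex on $\Delta$, because the Cauchy matrix $\big((1+sv)^{-1}\big)_{s\le k,\,v\in Y}$ is nonsingular. Choose $p$ so that, after $\int p\,dM$ is added, its minimum is at the barycentre. A close enough uniform approximation gives the claim.

Now minimize $\int K\,dM+\varepsilon F(M)$ over all positive $M$ of mass $T$ on $[a,b]$. As $\varepsilon\downarrow0$, minimizers accumulate only at minimizers of $F$ on $\Delta$. Having at least $k$ support points is a weakly open condition. So, for a fixed small $\varepsilon$, all minimizers satisfy it. By compactness, this persists under uniformly small changes of the functional.

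If $a>0$, then $f_M(x)\to\int v^{-1}dM$ as $x\downarrow0$, uniformly over all these $M$. We may thus replace the term $-c_0\int v^{-1}dM$ by $\langle\tilde\psi,e^{R(M)}\rangle$ for a suitable $\tilde\psi\in\Psi$.

By (3.1), the resulting functional has the form (0.3), with $\Phi$ linear in $z(\cdot,T)$ and $g=g_0+\varepsilon p$ monic of degree $2n$. By the first part of the proof, every optimal $M$ has exactly $k$ support points. So every optimal control has exactly $k$ essential values, and hence at least $k-1$ discontinuities. ∎

## 5. Application to the gas filter with cost of rapid variation

In [6, Section 4], the quantity of gas $\bar u$ satisfies, on the unit square,
$$\bar u_{xt}+\frac{\beta_0}{v(t)}\bar u_t+\beta_0\gamma_0\bar u_x=0,\qquad\bar u(0,t)=\bar u_0,\qquad\bar u(x,0)=\bar u_0e^{-\beta_0x/v_0},$$
with positive physical constants $\beta_0,\gamma_0$. We regard the initial speed $v_0$ as a datum which fixes the initial profile and does not constrain the control. In the variables $\beta_0x$ and $\beta_0\gamma_0t$, the function $z=1-\bar u/\bar u_0$ solves (0.1)–(0.2). The case $a=0$ means that the flow may be stopped.

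Theorems 1 and 2 give

**COROLLARY 1.** *For $0\le a<b$ and $g\in C^2[a,b]$, the following conditions are equivalent:*

1. *a measurable optimal speed exists for every continuous concave $\Phi$;*
2. *a measurable optimal speed exists for every continuous linear $\Phi$;*
3. *$a=0$ and $(vg(v))'$ is convex.*

Thus, under the assumption $a>0$ made in [6], the term (0.4) cannot in general be dropped for any $g$, even if the cost is linear in the state.

**COROLLARY 2.** *For the functional of Theorem 2 and $0<\alpha,\beta\le1$,*
$$c\min(\alpha^{2/3},\beta^{2/5})\le\inf_v\big(J(v)+\alpha N(v)+\beta S(v)\big)-J_*\le C\min(\alpha^{2/3},\beta^{2/5}).$$
*If $\alpha=\beta$ is small, every minimizer has between $c\alpha^{-1/3}$ and $C\alpha^{-1/3}$ switchings.*

**PROOF.** For the lower estimate, apply (3.2) separately when $N\ge S^{1/3}$ and when $N<S^{1/3}$. For the upper estimate, use assertion 3 of Theorem 2 with $n=\lceil\alpha^{-1/3}\rceil$ and with $n=\lceil\beta^{-1/5}\rceil$.

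If $\alpha=\beta$, a minimizer satisfies $N,S\le C\alpha^{-1/3}$ and $J-J_*\le C\alpha^{2/3}$. Then (3.2) gives $N\ge c\alpha^{-1/3}$ for small $\alpha$. ∎

The exponent $2/3$ comes from the same balance as in the singularly perturbed variational problem of [11].

**REMARK 2.** Condition 3 of Corollary 1 implies that $g(v)=\int_0^1G'(sv)\,ds$ is convex, but convexity of $g$ is not enough. For $a=0$, the condition holds for every affine $g$ and for $g(v)=v^p-cv$ with $p\ge2$. For $g(v)=e^{-v}$ it holds exactly when $b\le3$.

For $g(v)=v^2-\log v$ and a given Lipschitz concave $\Phi$, Theorem 1 gives an optimal control for all sufficiently small $a>0$.

The controls obtained in Theorem 1 are measurable. We do not assert that they are piecewise continuous.
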